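\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ra}{\rightarrow}
\newcommand{\WARD}{\mathsf{WARD}}
\newcommand{\PWL}{\mathsf{PWL}}
\newcommand{\TETH}{\mathsf{TETH}}
\newcommand{\CONF}{\mathsf{CONF}}
\newcommand{\qans}{\mathsf{CQAns}}
\newcommand{\cert}{\mathsf{cert}}
\newcommand{\body}{\mathsf{body}}
\newcommand{\head}{\mathsf{head}}
\newcommand{\inv}{\mathsf{inv}}
\newcommand{\NL}{\textup{\textsc{NLogSpace}}}
\newcommand{\PT}{\textup{\textsc{PTime}}}
\newcommand{\PS}{\textup{\textsc{PSpace}}}

\title{Space-Efficient Reasoning Beyond Wardedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

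\begin{document}
\maketitle

\begin{abstract}
Berger, Gottlob, Pieris and Sallinger proved that conjunctive query answering under warded, piece-wise linear sets of tuple-generating dependencies (TGDs) is \PS-complete in combined complexity and \NL-complete in data complexity. Without wardedness the problem is undecidable. We keep piece-wise linearity and ask how much of wardedness is needed. We first show that both bounds hold for \emph{tethered} sets, a class that strictly contains the union of the warded, the shy and the sticky sets. We then show that the \NL\ data bound holds for the larger class of \emph{confined} sets. Confinement is decidable, constrains only the recursive TGDs, and is satisfied by all piece-wise linear weakly-sticky sets. We finally show that it is optimal among classes of piece-wise linear sets that are closed under two simple operations, both of which preserve wardedness and confinement: if such a class contains a single set that is not confined, then it is \PT-hard in data complexity.
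\end{abstract}

\section{Introduction}

Reasoning over knowledge graphs calls for recursion, in order to navigate the graph, and for existential quantification, in order to speak about objects that the data does not name. Tuple-generating dependencies (TGDs) offer both, but answering conjunctive queries (CQs) under arbitrary TGDs is undecidable~\cite{BV}. One therefore looks for conditions on the rules that are liberal enough for modeling and still guarantee low complexity.

\subsection{Wardedness and Piece-wise Linearity}

The Vadalog system~\cite{BSG} is based on the class $\WARD$ of \emph{warded} sets of TGDs~\cite{GP}, which is \PT-complete in data complexity. Berger, Gottlob, Pieris and Sallinger observed that most of its benchmarks are, or can be made, \emph{piece-wise linear}: no rule has two body atoms that are mutually recursive with its head. Writing $\PWL$ for this class, and $\qans(\mathsf C)$ for CQ answering under a class $\mathsf C$, their main result reads as follows.

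\begin{theorem}[\cite{BGPS}]\label{thm:old}
$\qans(\WARD\cap\PWL)$ is \PS-complete in combined complexity and \NL-complete in data complexity.
\end{theorem}

They also showed that $\qans(\PWL)$ is undecidable, so some condition on the null values that witness existential quantifiers is necessary.

Wardedness is one of several such conditions. \emph{Shy} sets~\cite{LMTV} and \emph{sticky} sets~\cite{CGP} are incomparable with warded sets and with each other~\cite{BBFS,GMM}, and \emph{weakly-sticky} sets~\cite{CGP} extend the sticky and the weakly-acyclic ones. Shy and sticky sets are \textsc{ExpTime}-complete in combined complexity. Shy and weakly-sticky sets are \PT-complete in data complexity. The dyadic extensions of Gottlob, Manna and Marte~\cite{GMM} enlarge such classes, but contain all of Datalog and are thus \PT-hard.

Later results on space complexity concern other settings. Hanisch and Kr\"otzsch~\cite{HK} give space-bounded chase procedures for certain TGDs whose chase terminates. \NL\ data complexity is known for path queries under TGDs with one body atom~\cite{BBMT}, and for instance queries in a stratified fragment of the description logic $\mathcal{ELI}$~\cite{ABO}. None of these formalisms contains $\WARD\cap\PWL$.

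\subsection{Research Challenges}

A wide gap remains between Theorem~\ref{thm:old} and the undecidability of $\PWL$. For example, a warded rule cannot join two atoms on a null and pass that null to its head. This raises three questions.
\begin{enumerate}
\item Do both bounds of Theorem~\ref{thm:old} hold under a condition that allows such joins?
\item How much further can we go if only data complexity matters?
\item Is there a weakest condition that can take the place of wardedness?
\end{enumerate}

\subsection{Summary of Contributions}

\begin{enumerate}
\item We define the class $\TETH$ of \emph{tethered} sets, which strictly contains the union of the warded, shy and sticky sets. Theorem~\ref{thm:old} holds with $\TETH$ in place of $\WARD$ (Theorem~\ref{thm:teth}).

\item We define the class $\CONF\subseteq\PWL$ of \emph{confined} sets, in which recursion cannot build arbitrarily long paths of joins on nulls. It strictly contains $\TETH\cap\PWL$, it contains all piece-wise linear weakly-sticky sets, and membership in it is decidable. We show that $\qans(\CONF)$ is \NL-complete in data complexity (Theorem~\ref{thm:conf}).

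\item We call a class \emph{robust} if it is closed under two operations: adding an argument that is controlled by the database, and adding simple rules that feed nulls to positions where they can already occur. The class $\WARD\cap\PWL$ is robust. Unless $\NL=\PT$, the class $\CONF$ is the \emph{largest} robust subclass of $\PWL$ with \NL\ data complexity. With a more liberal second operation, which still preserves confinement, every set in $\PWL\setminus\CONF$ leads to undecidability (Theorem~\ref{thm:opt}).
\end{enumerate}

The optimality statement concerns classes, and an individual set outside $\CONF$ may well be easy. Also, the \PS\ bound does not extend to $\CONF$ unless $\PS=\textsc{NExpTime}$. Indeed, $\CONF$ contains all non-recursive sets, for which CQ answering is \textsc{NExpTime}-complete~\cite{LMPS}.

\paragraph{Roadmap.} Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:classes} introduces the two classes. Sections~\ref{sec:teth} and~\ref{sec:conf} prove the upper bounds, and Section~\ref{sec:opt} proves optimality. Section~\ref{sec:future} lists open problems.

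\section{Preliminaries}\label{sec:prelim}

\paragraph{TGDs and Queries.} A TGD $\sigma$ has the form $\phi(\bar x,\bar y)\ra\exists\bar z\,\psi(\bar x,\bar z)$, where $\phi=\body(\sigma)$ and $\psi=\head(\sigma)$ are non-empty sets of constant-free atoms. The variables $\bar x$ that occur in both form its \emph{frontier}. Distinct TGDs of a finite set $\Sigma$ are assumed to share no variables. Throughout, $v$ is the largest number of variables in a TGD of $\Sigma$, and $e$ is the number of existential variables in $\Sigma$.

For a database $D$ and a CQ $q$, the set $\cert(q,D,\Sigma)$ consists of the tuples of constants that answer $q$ in every model of $D$ and $\Sigma$. The problem $\qans(\mathsf C)$ asks, given $D$, $\Sigma\in\mathsf C$, $q$ and a tuple $\bar c$ of constants of $D$, whether $\bar c\in\cert(q,D,\Sigma)$. In data complexity, $\Sigma$ and $q$ are fixed.

\paragraph{The Chase.} We use the Skolem chase~\cite{Mar}. Each existential variable $z$ has a function symbol $f_z$, and a \emph{null} is a ground term $f_z(\bar t)$. The \emph{depth} of a term is its nesting depth, so constants have depth $0$. A \emph{trigger} is a pair $(\sigma,h)$, where $h$ maps $\body(\sigma)$ into the current instance and $h(z)=f_z(h(\bar x))$ for each existential variable $z$. Applying it adds $h(\head(\sigma))$.

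Given $D$ and $\Sigma$, we fix a fair sequence of triggers, with at most one for each TGD and each value of its frontier. From now on a trigger is a member of this sequence, and \emph{older} means earlier in it. The result $M$ of the sequence satisfies $\cert(q,D,\Sigma)=q(M)$.

The \emph{source} of an atom $\alpha\in M\setminus D$ is the oldest trigger that produces it. We fix a head atom of the source that is mapped to $\alpha$ and call it the \emph{producer} of $\alpha$. Every body atom of a trigger is in $D$ or has an older source. Each null is the value of an existential variable in exactly one trigger, its \emph{birth}. No other variable of that trigger, and no variable of an older trigger, has this value.

\paragraph{Piece-wise Linearity.} The predicate graph of $\Sigma$ has an edge from each body predicate of a TGD to each of its head predicates. Number its strongly connected components $1,\dots,\ell$ in topological order. This assigns a \emph{level} to each predicate and each atom. The level of a TGD $\sigma$ is the least level of a head atom. Body atoms have at most this level, with equality exactly for those that are mutually recursive with a head atom.

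Thus $\Sigma\in\PWL$ iff each TGD has at most one body atom of its own level. If this atom exists, we call it the \emph{recursive atom} and call the TGD \emph{recursive}. All other body atoms are \emph{side atoms}.

Let $\Sigma\in\PWL$. A trigger has the level of its TGD, and a null has the level of its birth. If the recursive atom of a trigger has a source of the same level, this source is the \emph{parent} of the trigger. By induction on the chase, nulls of level $i$ occur only in atoms and triggers of level at least $i$. Hence the following holds for a trigger of level $i$.
\begin{itemize}
\item Each of its body atoms is in $D$, has a source of level less than $i$, or is the recursive atom and comes from the parent.
\item A null of level $i$ can occur in its body only in the recursive atom, and then it also occurs in the head of the parent.
\end{itemize}

\paragraph{Tracking Nulls.} The following notions come from~\cite{KR,LMTV}. The set $\inv(z)$ of positions \emph{invaded} by an existential variable $z$ is the least set that contains the head positions of $z$, and contains all head positions of a frontier variable whenever it contains all its body positions. We say that $z$ \emph{attacks} a body variable if all body positions of that variable are in $\inv(z)$. If a trigger maps a body variable to a null $f_z(\bar t)$, then $z$ attacks it.

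Draw an edge from $z$ to $z'$ if $z$ attacks a frontier variable of the TGD of $z'$. Call $z$ \emph{unbounded} if it is reachable from a cycle. Nested function symbols in $M$ follow these edges. So if a null $f_z(\bar t)$ of $M$ has depth greater than $e$, then $z$ is unbounded.

\paragraph{Known Classes.} The \emph{affected} positions are defined like $\inv(z)$, but starting from the head positions of all existential variables. A body variable is \emph{harmful} if all its body positions are affected. In particular, attacked variables are harmful. A set is \emph{warded} if, in each TGD that has harmful frontier variables, some body atom (the \emph{ward}) contains all of them and shares no harmful variable with another body atom.

A set is \emph{shy} if no attacked variable occurs in two body atoms, and no two frontier variables in different atoms of a body are attacked by the same variable.

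For stickiness, \emph{mark} every body variable that is missing from some head atom of its TGD. Then repeatedly mark a frontier variable $x$ of a head atom $\eta$ if some body atom of $\Sigma$ with the same predicate has marked variables at all positions where $\eta$ has $x$. A set is \emph{sticky} if no marked variable occurs twice in a body. It is \emph{weakly-sticky} if every marked variable that does so has an occurrence at a position of finite rank.

Ranks refer to the dependency graph of~\cite{FKMP}. In it, each body position of a frontier variable has an edge to each head position of that variable, and a \emph{special} edge to each position of an existential variable of the same TGD. The \emph{rank} of a position is the supremum of the number of special edges on the walks that end in it.

\section{Relaxing Wardedness}\label{sec:classes}

\paragraph{An Intuitive Description.} Part of a rule body may be unable to exchange nulls with the head. Such a part is an independent subquery, and its joins do no harm; this observation underlies wardedness and dyadic rules~\cite{GP,GMM}. In the rest of the body, wardedness forbids joins on nulls. Tetheredness allows them if, as in stickiness, the joined null is passed on. Confinement also allows joined nulls to be dropped, as long as recursion cannot string such joins together into long paths.

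\paragraph{The Formal Definitions.} A \emph{route} is a sequence $\sigma_1,\dots,\sigma_n$ of TGDs of $\Sigma$, where $n\ge1$ and variables are renamed apart. It comes with chosen atoms $\eta_j\in\head(\sigma_j)$ for $j\ge 1$ and $\beta_j\in\body(\sigma_j)$ for $j\ge2$, such that $\eta_j$ and $\beta_{j+1}$ have the same predicate. We \emph{link} each variable of $\eta_j$ to the variables at the same positions of $\beta_{j+1}$.

A \emph{thread} is a connected component of the variables of the route under these links. It \emph{meets} an atom if it contains one of its variables. A thread is \emph{attacked} if it consists of body variables that are all attacked by the same existential variable. It is \emph{critical} if that variable can be chosen unbounded.

The \emph{open} atoms of a TGD form the least set of body atoms that contains every atom with an attacked frontier variable, and every atom that shares an attacked variable with an open atom. The other body atoms are \emph{closed}. A route is \emph{open} if $\beta_2,\dots,\beta_n$ are open.

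\begin{definition}[Tetheredness]
A set $\Sigma$ is \emph{tethered} if, in every open route, each attacked thread that meets two distinct open atoms of $\sigma_1$ also meets $\eta_n$. It is \emph{weakly tethered} if this holds for the critical threads. We write $\TETH$ for the class of tethered sets.
\end{definition}

Now let $\Sigma\in\PWL$. A \emph{chain} is a route of recursive TGDs with the following two properties.
\begin{enumerate}
\item Each $\beta_j$ is the recursive atom $\rho_j$ of $\sigma_j$, and each $\eta_j$ has the level of $\sigma_j$.
\item A thread that contains an existential variable of $\sigma_j$ contains no other variable of $\sigma_1,\dots,\sigma_j$, and meets no side atom.
\end{enumerate}
The second property discards sequences that no chase can execute. The \emph{join graph} of a chain has the critical threads as vertices. Two of them are adjacent if they meet a common side atom.

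\begin{definition}[Confinement]
A set $\Sigma\in\PWL$ is \emph{confined} if there is a number $d$ such that no join graph of a chain has a simple path with more than $d$ vertices. We write $\CONF$ for the class of confined sets.
\end{definition}

\begin{example}\label{ex}
Consider the piece-wise linear set
\begin{align*}
\mathrm{Company}(x)&\ra\exists y\,\mathrm{Owns}(y,x),\mathrm{Company}(y)\\
\mathrm{Owns}(y,u),\mathrm{Owns}(u,x)&\ra\mathrm{Via}(y,u,x)\\
\mathrm{Via}(y,u,x),\mathrm{Sells}(x,x')&\ra\mathrm{Via}(y,u,x')\\
\mathrm{Via}(y,u,x),\mathrm{Via}(y,u',x'),\mathrm{Listed}(x),\mathrm{Listed}(x')&\ra\mathrm{Related}(x,x').
\end{align*}
It is neither warded nor shy because of the second TGD, and it is not weakly-sticky because of the fourth. It is tethered: only the second TGD has two open atoms, and an open route from there can continue only with the third TGD, which keeps $u$.

Now take the first TGD together with
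\begin{align*}
\mathrm{Owns}(y,x)&\ra\mathrm{Above}(y,x)\\
\mathrm{Above}(y,x),\mathrm{Sells}(x,x'),\mathrm{Owns}(y,u),\mathrm{Owns}(u,x')&\ra\mathrm{Above}(y,x').
\end{align*}
This set is not weakly tethered, since $u$ is dropped. It is confined, since the join graphs for the last TGD are stars centered at the thread of $y$. Adding $\mathrm{Above}(y,x),\mathrm{Owns}(y',y)\ra\mathrm{Above}(y',x)$ destroys confinement.
\end{example}

\paragraph{Relation to Known Classes.} The next two propositions, together with Example~\ref{ex}, give the inclusions stated in the introduction.

\begin{proposition}\label{pro:known}
Warded, shy and sticky sets are tethered. Weakly-sticky sets are weakly tethered.
\end{proposition}

\begin{proof}
In a warded set, only a ward can be open, so there is nothing to check.

Suppose that an attacked thread meets two body atoms of $\sigma_1$. It does so through a single variable, or through two variables. In the latter case both have links, and so both are in the frontier. Shyness excludes both cases.

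Now let $\theta$ be an attacked thread that does not meet $\eta_n$. By downward induction on $j$, all its variables in $\sigma_j$ are marked. Indeed, such a variable is either missing from $\eta_j$, or $j<n$ and it is linked only to marked variables of $\beta_{j+1}$. If $\Sigma$ is sticky, each variable of $\theta$ therefore occurs once in its body. It then has at most one link to the preceding TGD. Since $\theta$ is connected, it has at most one variable in $\sigma_1$, and it meets at most one body atom of $\sigma_1$.

The same argument applies to a critical thread of a weakly-sticky set, once we know that positions invaded by unbounded variables have infinite rank. Each position in $\inv(z)$ is reachable in the dependency graph from a head position of $z$. Hence, for an edge from $z$ to $z'$, each head position of $z'$ is reachable from a head position of $z$ by a walk with a special edge. An unbounded variable is the end of arbitrarily long sequences of such edges, and the claim follows.
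\end{proof}

\begin{proposition}\label{pro:tethconf}
Every weakly tethered set in $\PWL$ is confined.
\end{proposition}

\begin{proof}
Take a chain $\sigma_1,\dots,\sigma_n$ and split each body into its open and its closed part. For each $j<n$, glue the open part of $\sigma_j$ to the part of $\sigma_{j+1}$ that contains $\rho_{j+1}$. Call the resulting sets of atoms \emph{zones}. A zone is either one closed part, or consists of the open parts of some $\sigma_s,\dots,\sigma_t$ and possibly the closed part of $\sigma_{t+1}$. In the latter case $\sigma_s,\dots,\sigma_t$ is an open route.

An attacked variable occurs in only one part of its body, which is the open part if it is a frontier variable. Thus each critical thread, and hence each path of the join graph, stays within one zone.

Call a critical thread \emph{shared} if it meets two side atoms. In a given zone, at most $v$ threads meet the closed part. Let $\theta$ be any other shared thread of the zone. It has variables $x,x'$ in distinct side atoms of $\sigma_j,\sigma_{j'}$, where $s\le j\le j'\le t$. Follow links from $x'$ towards $x$, and stop on reaching $x$ or just before entering $\sigma_{j'-1}$. This shows that, in the open route $\sigma_{j'},\dots,\sigma_t$, the thread of $x'$ meets a second open atom of $\sigma_{j'}$, namely the other side atom or $\rho_{j'}$. Hence $\theta$ meets $\eta_t$. So the zone has at most $2v$ shared threads.

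On a simple path, a run of consecutive non-shared threads meets a single side atom, and so has at most $v$ members. We may therefore take $d=2v+(2v+1)v$.
\end{proof}

\paragraph{Recognizing the Classes.} A violation of tetheredness can be found in \PS. Guess an existential variable $z$, and guess an open route one TGD at a time. Store the partition that the threads induce on the variables of $\sigma_1$ and of the current TGD, and record which of these threads are attacked by $z$.

For confinement we use a known fact about graphs of bounded pathwidth~\cite{HR}, whose short proof we include.

\begin{lemma}\label{lem:induced}
If $\Sigma\in\PWL$ is not confined, then its join graphs contain arbitrarily long induced paths.
\end{lemma}

\begin{proof}
The indices $j$ such that a thread has a variable in $\sigma_j$ form an interval. Adjacent threads have intersecting intervals, and each index lies in at most $v$ intervals. Consider any graph with such intervals whose induced paths have at most $p$ vertices. We show by induction on $v$ that its simple paths have fewer than $(p+1)^v$ vertices. For $v=0$ the graph is empty.

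For $v>0$, restrict the graph to the vertices of a simple path $P$. Let $Q$ be a shortest path from a vertex whose interval starts first to one whose interval ends last. Then $Q$ is induced, and its intervals cover all the others. Deleting $Q$ lowers $v$ by one and cuts $P$ into at most $p+1$ pieces. So $P$ has at most $p+(p+1)((p+1)^{v-1}-1)=(p+1)^v-1$ vertices.
\end{proof}

\begin{proposition}
Membership in $\CONF$ is decidable.
\end{proposition}

\begin{proof}
As is customary for linear Datalog~\cite{CGKV}, view a chain as a word over the finite alphabet of pairs $(\sigma,\eta)$. Let each letter additionally select some variables of its TGD. Monadic second-order logic can express that a word is a chain in which the selected variables represent, once each, the vertices of an induced path of the join graph. These words form an effectively regular language~\cite{Bu}. Erase the letters that select nothing. By Lemma~\ref{lem:induced}, $\Sigma$ is confined iff the resulting regular language is finite.
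\end{proof}

\section{Polynomial Space for Tethered Sets}\label{sec:teth}

Our first main result contains Theorem~\ref{thm:old} as a special case.

\begin{theorem}\label{thm:teth}
$\qans(\TETH\cap\PWL)$ is \PS-complete in combined complexity and \NL-complete in data complexity.
\end{theorem}

The lower bounds follow from Theorem~\ref{thm:old} and Proposition~\ref{pro:known}. For the upper bounds we use a simple non-deterministic procedure, which will serve again in Section~\ref{sec:conf}.

\subsection{Query Answering via a Forgetful Chase}

Fix $r\ge0$. A term built from constants of $D$ and the symbols $f_z$ is \emph{rigid} if its depth is at most $r$. The deeper nulls of $M$ are \emph{flexible}. Treating shallow nulls like constants is an idea from~\cite{CGP,KR}.

A \emph{run} maintains a \emph{memory} $I$, which is an initially empty set of atoms over rigid terms and uninterpreted \emph{names}. Each step does one of the following.
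\begin{itemize}
\item It deletes some atoms of $I$.
\item It picks a TGD $\sigma$ and a homomorphism $g$ from $\body(\sigma)$ to $D\cup I$, and adds $g(\head(\sigma))$ to $I$. The existential variables receive new names. Alternatively, if the terms $f_z(g(\bar x))$ are rigid, they may receive these terms.
\end{itemize}
The run \emph{accepts} if $\bar c\in q(D\cup I)$ at its end. Names carry no information, so a null that is derived twice gets two unrelated names.

\begin{lemma}\label{lem:sound}
If there is an accepting run, then $\bar c\in\cert(q,D,\Sigma)$.
\end{lemma}

\begin{proof}
We maintain a homomorphism $\mu$ from $D\cup I$ to $M$ that fixes the rigid terms. A new name for $z$ is sent to $f_z(\mu(g(\bar x)))$.
\end{proof}

Let $(\sigma,h)$ be a trigger, and let $g$ map $\body(\sigma)$ to $D\cup I$ so that $g(x)=h(x)$ whenever $h(x)$ is rigid. One step extends $g$ to the head with the same property, because the arguments of a rigid null are rigid. We call this step \emph{replaying} the trigger.

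\subsection{Runs with Polynomial Memory}

In this subsection $r=0$, so only constants are rigid. Let $w$ bound the number of variables, and $b$ the number of body atoms, of $q$ and of each TGD.

\begin{theorem}\label{thm:poly}
Let $\Sigma\in\TETH\cap\PWL$ and $\bar c\in\cert(q,D,\Sigma)$. There is an accepting run whose memory always consists of at most $2\ell^2(w+b)^2+1$ instantiated heads of TGDs.
\end{theorem}

We construct the run backwards. The construction is a form of resolution with decomposition, as in~\cite{BGPS,KLMT}, guided by the chase.

\paragraph{Goals and Moves.} A \emph{placeholder} is a symbol that has a null of $M$ as its \emph{value}. Distinct placeholders may have the same value. A \emph{goal} is a pair $(\tau,g)$, where $\tau=(\sigma,h)$ is a trigger. The map $g$ sends each head variable $x$ to $h(x)$ if this is a constant, and to a placeholder of value $h(x)$ otherwise. The goal has the level of $\tau$ and stands for the atoms $g(\head(\sigma))$. A \emph{state} is a finite collection of goals, partitioned into \emph{groups}. A goal is \emph{blocked} if the placeholder of one of its existential variables occurs in another goal.

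Let $\gamma$ be an atom over constants and placeholders whose value $\alpha$ lies in $M\setminus D$. To \emph{request} $\gamma$, add a goal $(\tau',g')$, where $\tau'$ is the source of $\alpha$ and $g'$ uses distinct new placeholders. Then identify placeholders, throughout the state, so that $g'(\eta)=\gamma$ for the producer $\eta$ of $\alpha$. Only placeholders of equal value are identified.

To obtain the initial state, take a match of $q$ in $M$ with answer $\bar c$. Give each variable its constant, or a placeholder of its own if it is mapped to a null. Request all atoms that are not mapped to $D$. The resulting goals form one group, and the placeholders of the variables of $q$ are its \emph{anchors}.

A \emph{move} on an unblocked goal $((\sigma,h),g)$ has three stages.
\begin{enumerate}
\item Remove the goal. Extend $g$ to the remaining body variables, using constants or distinct new placeholders according to $h$.
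\item Request $g(\beta)$ for each body atom $\beta$ with $h(\beta)\notin D$. The goals for open atoms join the group of the removed goal. The goals for closed atoms form a new group, whose anchors are the placeholders of the variables of closed atoms.
\item While some group has two goals $(\tau',g_1),(\tau',g_2)$ with the same trigger, merge them by identifying $g_1(x)$ with $g_2(x)$ for all $x$.
\end{enumerate}
A placeholder that is identified with an anchor becomes an anchor, and empty groups are dropped. Each group has at most $w$ anchors. A variable that is mapped to a null is attacked, so closed atoms share no placeholder with the head or with open atoms. Hence distinct groups never share a placeholder.

The next lemma is the only place where tetheredness is used.

\begin{lemma}\label{lem:anchor}
In every reachable state, a placeholder that occurs in two goals is an anchor.
\end{lemma}

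\begin{proof}
We attach to each goal a non-empty set of open routes that start with its TGD, called its \emph{histories}. Suppose that a request creates a goal with TGD $\sigma'$ and producer $\eta$. If the request is for a closed atom or an atom of $q$, the only history is the route $(\sigma',\eta)$ of length one. If it is for an open atom $\beta$, we prefix $(\sigma',\eta)$ to each history of the removed goal, with $\beta_2=\beta$. A merged goal inherits the histories of both goals.

Keep the removed goals on record and apply all identifications to them too. Then all variables in a thread of a history carry the same constant or placeholder. Moreover, the placeholders on the last atom $\eta_n$ of a history are anchors.

Call two head variables of a goal \emph{related} if they lie in a common thread of one of its histories. We prove the following by induction.
\begin{quote}
$(*)$ A placeholder that is not an anchor occurs in at most one goal, and the head variables that carry it there are connected under relatedness.
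\end{quote}
A request for a closed atom or an atom of $q$ respects $(*)$. The placeholders on the producer become anchors, and each other placeholder of the new goal is new and is carried by one variable. Merging also preserves $(*)$, since it unites connected sets that overlap.

It remains to consider the requests for open atoms in a move on $(\tau,g)$ with TGD $\sigma$. After stage~1, let $u$ be a placeholder of a body variable that is not an anchor, and let $U$ be the set of variables of $\sigma$ that carry it. Then $U$ is a single non-frontier variable, or a connected set of frontier variables. Its members do not occur in closed atoms.

We claim that only one body atom meets $U$. Otherwise one variable of $U$, or two related ones, would occur in two distinct atoms. So some thread $\theta$ of a history carries $u$ and meets two open atoms of $\sigma$. The value $f_z(\bar t)$ of $u$ was born before $\tau$, and the other triggers of the history are younger than $\tau$. Hence $\theta$ consists of body variables, all attacked by $z$. By tetheredness $\theta$ meets $\eta_n$. Then $u$ is an anchor, a contradiction.

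Now request $g(\beta)$ for an open atom $\beta$, with producer $\eta$. Only placeholders of $g(\beta)$ and new placeholders are identified. By the claim and $(*)$, a resulting placeholder that is not an anchor occurs in the new goal only. The variables that carry it are connected by pairs $x',y'$ of variables of $\eta$ that are linked to variables $x,y$ of $\beta$ from a common set $U$. If $x=y$, then $x'$ and $y'$ are related. Otherwise $x$ and $y$ are joined by a sequence of members of $U$ in which consecutive members are related. By the claim, all of them occur in $\beta$. The variables of $\eta$ linked to them form such a sequence from $x'$ to $y'$ in the new goal. This proves $(*)$.
\end{proof}

\begin{lemma}\label{lem:strategy}
The empty state can be reached through states with at most $2\ell^2(w+b)^2$ goals.
\end{lemma}

\begin{proof}
We may merge in the initial state as well, so the goals of a group have distinct triggers. The youngest of them is not blocked. By Lemma~\ref{lem:anchor}, the trigger of a blocked goal is the birth of the value of an anchor. So each group has at most $w$ blocked goals.

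The \emph{height} of a group is the largest level of its goals. We always choose a group of least height, and move on an unblocked goal of least level in it. This terminates, since each move replaces a trigger by finitely many older ones. Let $m=w+b$.

Each group has at most $m$ goals of each level. This is true of new groups. A move on a goal of level $i$ creates no goal of higher level and, by piece-wise linearity, at most one of level $i$. It creates at most $b$ goals of lower level, at a time when all lower goals of the group are blocked.

Let $n_i$ be the number of goals of level $i$ in groups of height $i$. Initially $n_i\le b$. A move in a group of height at most $i$ does not increase $n_i$. A move in a higher group happens only when $n_i=0$, and it changes or creates at most two groups. So $n_i\le2m$ always. There are thus at most $2m\ell$ groups, each with at most $m\ell$ goals.
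\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Traverse the states of Lemma~\ref{lem:strategy} in reverse. We keep in memory the image of the current state under some map from placeholders to terms.

Suppose that we hold an image of the state after a move on $((\sigma,h),g)$. Composing with the identifications made in the move gives an image in $D\cup I$ of $g(\body(\sigma))$ and of all other goals of the preceding state. Replay the trigger. The placeholders of its existential variables differ from each other and from those of its frontier, since their values do. They occur in no other goal, since the goal was not blocked. We can therefore map them to the new names. This gives an image of the preceding state, and we delete all other atoms.

At the end we hold an image of the initial state, so the run accepts.
\end{proof}

\subsection{Complexity Analysis}

The algorithm guesses a run step by step, and rejects if the memory exceeds the bound of Theorem~\ref{thm:poly}. It is correct by that theorem and Lemma~\ref{lem:sound}. Names that have left the memory can be reused, so polynomially many in $|\Sigma|+|q|$ suffice. The space used is $\mathrm{poly}(|\Sigma|+|q|)\cdot\log(|D|+2)$. With Savitch's theorem, this proves Theorem~\ref{thm:teth}.

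\section{Logarithmic Space for Confined Sets}\label{sec:conf}

Under a confined set, unboundedly many joined nulls may be connected with one another, as in the stars of Example~\ref{ex}. A bounded set of anchors no longer accounts for them. Nevertheless, the data complexity stays the same.

\begin{theorem}\label{thm:conf}
$\qans(\CONF)$ is \NL-complete in data complexity.
\end{theorem}

Hardness follows from Theorem~\ref{thm:teth} and Proposition~\ref{pro:tethconf}. For the upper bound we show that runs with constant memory suffice. Fix $\Sigma\in\CONF$ with bound $d$, and let $r=e$. Then the outermost symbol of each flexible null belongs to an unbounded variable.

\subsection{Copying Parts of the Chase}

For a set $S$ of triggers, let $H(S)$ be the union of their instantiated heads, and let $F(S)$ be the set of flexible nulls in $H(S)$. A \emph{copy} of $S$ in a memory $I$ is a map $g$ that fixes the rigid terms and satisfies $g(H(S))\subseteq I$. For a set $X$ of flexible nulls, define
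\[
N_0(X)=\emptyset,\qquad N_{k+1}(X)=\{\text{the birth of }t\mid t\in X\cup F(N_k(X))\}.
\]
These sets grow with $k$ and $X$, and their size is bounded in terms of $k$, $|X|$ and $\Sigma$. If $X$ contains only nulls of level at most $i$, then $N_k(X)$ contains only triggers of level at most $i$. For $k\ge1$ we have $X\subseteq F(N_k(X))$.

We say that a copy can be \emph{built with $K$ extra atoms} from a memory $I$ if it can be obtained by steps that delete no atom of $I$ and never hold more than $K$ other atoms.

The key lemma says that a bounded part of the ancestry of some nulls is enough to rederive, with bounded memory, the facts of $M$ about them.

\begin{lemma}\label{lem:copy}
For all $i,m\ge0$ there are $k=k(i,m)\ge1$ and $K$, independent of $D$, such that the following holds. Let $S$ be a set of at most $m$ triggers and $X$ a set of at most $m$ flexible nulls, all of level at most $i$. From any memory with a copy $g$ of $N_k(X)$, one can build with $K$ extra atoms a copy of $S$ that agrees with $g$ on $X\cap F(S)$.
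\end{lemma}

The proof is by induction on $i$. The case $i=0$ is trivial, as there are no triggers of level $0$. Let $i\ge1$ and assume the lemma for $i-1$. We first treat a single line of recursion.

\subsection{Replaying a Chain}

\begin{lemma}\label{lem:segment}
There are $k^*\ge1$ and $K^*$, independent of $D$, such that the following holds. Let $\tau_0,\dots,\tau_n$, with $n\ge1$, be triggers of level $i$, each the parent of the next. Let $Y$ be the set of nulls of level less than $i$ in $F(\{\tau_0,\tau_n\})$. From any memory with a copy $g$ of $\{\tau_0\}\cup N_{k^*}(Y)$, one can build with $K^*$ extra atoms a copy of $\{\tau_n\}$ that agrees with $g$ on all terms not born in $\tau_1,\dots,\tau_n$.
\end{lemma}

\begin{proof}
Let $\tau_j=(\sigma_j,h_j)$. Then $\sigma_1,\dots,\sigma_n$ is a route with $\beta_j=\rho_j$, where $\eta_j$ is the producer of $h_{j+1}(\rho_{j+1})$ for $j<n$, and $\eta_n$ is any head atom of level $i$. All variables of a thread $\theta$ have the same value $h(\theta)$. A null born in $\tau_j$ is the value of no other variable of $\sigma_1,\dots,\sigma_j$, and it occurs in no side atom because it has level $i$. So the route is a chain.

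We assign a term to each thread and replay $\tau_1,\dots,\tau_n$ under this assignment. A thread with a rigid value is assigned that value. The other threads are of three kinds.
\begin{itemize}
\item A \emph{new} thread contains an existential variable. It does not meet $\rho_1$. It is assigned the name that this variable receives in the replay.
\item An \emph{outer} thread meets $\rho_1$, or has a value of level less than $i$ and meets a head atom of $\sigma_n$. It is assigned $g(h(\theta))$.
\item All remaining threads are \emph{inner}.
\end{itemize}
A body variable of $\sigma_j$ with a value of level $i$ occurs in $\rho_j$, so for $j>1$ it is linked to a variable of $\sigma_{j-1}$. Hence a thread with a flexible value of level $i$ is new or meets $\rho_1$. Inner threads thus have flexible values of level less than $i$ and consist of body variables. In particular, they are critical.

\paragraph{A Shallow Forest.} Take a depth-first search forest of the subgraph of the join graph induced by the inner threads. We use three standard properties of such forests, familiar from the theory of tree-depth~\cite{NO}. Each branch is a simple path, and so has at most $d$ vertices. Each subtree is connected. Each clique lies on one branch.

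Add a common root $*$ of depth $0$. Put $Y_*=Y$, and $Y_\theta=Y_{\theta'}\cup\{h(\theta)\}$ if $\theta$ is a child of $\theta'$. These sets have at most $m_0=2v+d+1$ elements. Choose $k_d,\dots,k_0$, in this order, so that
\[
k_p\ge k(i-1,m_0)\quad(0\le p\le d),\qquad k_{p-1}\ge k(i-1,m_p)\quad(1\le p\le d).
\]
Here, for $p\ge1$, the number $m_p\ge m_0$ bounds $|N_{k_p}(X)|$ for all $X$ with $|X|\le m_0$. Let $k^*=k_0$.

A \emph{frame} for a vertex $\theta$ of depth $p$ is a copy $g_\theta$ of $N_{k_p}(Y_\theta)$. The frame of $*$ is $g$. Let $\theta$ be a child of $\theta'$, and suppose that the frame $g_{\theta'}$ is in memory. Apply Lemma~\ref{lem:copy} for $i-1$ with $S=N_{k_p}(Y_\theta)$ and $X=Y_{\theta'}$. This builds a frame $g_\theta$ that agrees with $g_{\theta'}$ on $Y_{\theta'}$. We assign $g_\theta(h(\theta))$ to $\theta$. Thus $g_\theta$ agrees with $g$ on $Y$, and maps the values of $\theta$ and of its ancestors to their assigned terms.

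\paragraph{The Schedule.} Call an inner thread \emph{active at time $j$} if some thread in its subtree has a variable in $\sigma_j$. The times at which one thread has a variable form an interval, adjacent threads share a time, and subtrees are connected. So each inner thread is active during an interval. At any time at most $vd$ threads are active, and they are closed under taking ancestors in the forest.

At time $j=1,\dots,n$ we do the following.
\begin{enumerate}
\item Build the frames of the threads that become active, from the root downwards.
\item Consider each side atom $\beta$ of $\sigma_j$ with $h_j(\beta)\notin D$. The inner threads that meet $\beta$ form a clique. Let $\theta$ be the deepest of them, or $*$ if there is none. No new thread meets $\beta$, and the outer threads that meet it have their values in $Y$. So $Y_\theta$ contains all flexible nulls of $h_j(\beta)$. Apply Lemma~\ref{lem:copy} for $i-1$ to the source of $h_j(\beta)$, with $X=Y_\theta$ and the frame $g_\theta$. This puts $g_\theta(h_j(\beta))$ in memory, which is $\beta$ under the assignment.
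\item Replay $\tau_j$. Its recursive atom under the assignment is in memory: it lies in $g(H(\{\tau_0\}))$ if $j=1$, and in the head added at time $j-1$ otherwise.
\item Delete all extra atoms, except the new head and the frames of the threads that remain active.
\end{enumerate}
Each frame is built once and is kept as long as it is needed. The number of extra atoms is bounded independently of $n$ and $D$.

Finally, consider a head variable of $\sigma_n$ with a flexible value $t$. Its thread is not inner. If $t$ is not born in $\tau_1,\dots,\tau_n$, the thread is outer and is assigned $g(t)$. Otherwise it is the thread of the unique existential variable with value $t$. So head variables with equal values are assigned equal terms, and the last head gives the required copy.
\end{proof}

\subsection{Completing the Induction}

\begin{proof}[Proof of Lemma~\ref{lem:copy} for level $i$]
We first decide which triggers to take from the given copy and which to replay. Put a pebble on each trigger of level $i$ in $S$, and let $G=X$. As long as pebbles remain, process the youngest pebbled trigger $\tau$ as follows.
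\begin{itemize}
\item If $\tau$ is the birth of a null in $G$, call it \emph{given}. Remove its pebbles and add $F(\{\tau\})$ to $G$.
\item Otherwise call it \emph{needed}. Move its pebbles to its parent, or remove them if it has no parent.
\end{itemize}
The set $C$ of given triggers has at most $m$ elements. The $j$-th of them lies in $N_j(X)$, so $C\subseteq N_m(X)$. Triggers are processed from young to old, so a null that enters $G$ after $\tau$ has been processed was born before $\tau$. Hence
\begin{equation}\label{eq:needed}
\text{no null of the final set $G$ is born in a needed trigger.}
\end{equation}

The processed triggers form a forest $T$, in which each needed trigger is attached to its parent, if any, and given triggers are roots. All leaves of $T$ are in $S$. Call a trigger of $T$ \emph{key} if it is in $S$, is a root, or has at least two children. There are at most $3m$ key triggers. Let $Y'$ be the set of flexible nulls of level less than $i$ in their heads. Let $S'$ consist of
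\begin{itemize}
\item the triggers of $S$ of level less than $i$,
\item the sources of the body atoms outside $D$ of the needed roots, and
\item the triggers of $N_{k^*}(Y')$.
\end{itemize}
Let $X'$ be the set of nulls of level less than $i$ in $G$. All members of $S'$ and $X'$ have level less than $i$, and both sets have at most $m'$ elements for some $m'$ independent of $D$.

Put $k'=k(i-1,m')$ and $k(i,m)=m+k'$. Then $N_{k'}(X')\subseteq N_{m+k'}(X)$. By induction we can build a copy $g'$ of $S'$ that agrees with $g$ on $X'\cap F(S')=G\cap F(S')$. Extend $g'$ by $g$ on $G$. It is now a copy of $S'\cup C$.

We extend $g'$ to the heads of the needed key triggers, from old to young. Let $\tau$ be the next one. If $\tau$ is a root, its body under $g'$ is available, and we replay it. The flexible nulls born in $\tau$ are not yet in the domain of $g'$. Indeed, they are not in $G$ by~\eqref{eq:needed}, not in $F(S')$ by their level, and not in older triggers.

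If $\tau$ is not a root, let $\tau_0,\dots,\tau_n=\tau$ be the path of $T$ from its nearest key proper ancestor. Then $g'$ already is a copy of $\{\tau_0\}\cup N_{k^*}(Y')$. Lemma~\ref{lem:segment} gives a copy of $\{\tau\}$ that agrees with $g'$ on all terms not born in $\tau_1,\dots,\tau_n$.

It remains to see that a flexible null $t$ born in some $\tau_j$ with $j\ge1$ is not yet in the domain of $g'$. As before, $t\notin G\cup F(S')$. Suppose that $t$ occurs in the head of a needed key trigger $\tau'$ that is older than $\tau$. Following parents from $\tau'$, we reach the birth $\tau_j$ of $t$ through triggers whose heads contain $t$. None of them is given, as $t\notin G$. So $\tau'$ lies in the subtree of $\tau_j$ in $T$. The triggers $\tau_j,\dots,\tau_{n-1}$ are not key and have one child each. Hence $\tau'$ lies in the subtree of $\tau$, contradicting its age.

At the end $g'$ is a copy of $S$ that agrees with $g$ on $X$. We have used at most $3m+1$ constructions, each with boundedly many extra atoms.
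\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conf}]
Let $\bar c\in\cert(q,D,\Sigma)$, and take a match of $q$ in $M$ with answer $\bar c$. Let $S$ contain the sources of its atoms outside $D$. Lemma~\ref{lem:copy}, with $i=\ell$ and $X=\emptyset$, gives an accepting run with at most $K$ atoms in memory, where $K$ depends only on $\Sigma$ and $q$. A rigid term takes $O(\log|D|)$ bits, and constantly many names suffice. So such a run can be guessed in logarithmic space. Soundness is Lemma~\ref{lem:sound}.
\end{proof}

\section{An Optimal Condition}\label{sec:opt}

Wardedness ignores arguments that hold only constants. It also ignores how nulls arrive at the positions where they may occur. We turn these two features into closure properties, and show that no weaker condition than confinement has both of them together with low data complexity.

The \emph{tagged version} $\Sigma^+$ of $\Sigma$ gives each predicate one more argument, its \emph{tag}. In each TGD $\sigma$, every atom gets a new variable of its own as its tag. The body also gets an atom $\mathrm{Ctl}_\sigma$, with a new predicate, that lists all these variables.

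A set $\Gamma$ of TGDs is a \emph{supply} for $\Sigma$ if the following two conditions hold.
\begin{enumerate}
\item No predicate of $\Sigma$ occurs in a body of $\Gamma$.
\item For each existential variable $z$ of $\Gamma$ there is an unbounded variable $z'$ of $\Sigma$ such that every position of a predicate of $\Sigma$ that $z$ invades in $\Gamma$ is invaded by $z'$ in $\Sigma$.
\end{enumerate}
A supply $\Gamma$ is \emph{plain} if each of its bodies has at most one atom whose predicate occurs in a head of $\Gamma$, and this atom repeats no variable.

\begin{definition}[Robustness]
A class is \emph{robust} if, together with $\Sigma$, it contains $\Sigma^+$ and contains $\Sigma\cup\Gamma$ for every plain supply $\Gamma$ for $\Sigma$.
\end{definition}

\begin{theorem}\label{thm:opt}
The following statements hold.
\begin{enumerate}
\item The classes $\WARD\cap\PWL$ and $\CONF$ are robust. Moreover, if $\Sigma,\Gamma\in\CONF$ and $\Gamma$ is a supply for $\Sigma$, then $\Sigma\cup\Gamma\in\CONF$.
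\item For every $\Sigma\in\PWL\setminus\CONF$ there are a Boolean CQ $q$, a plain supply $\Gamma_1$ for $\Sigma^+$, and a supply $\Gamma_2\in\CONF$ for $\Sigma^+$ with the following property. When only the database is the input, answering $q$ is \PT-hard under $\Sigma^+\cup\Gamma_1$ and undecidable under $\Sigma^+\cup\Gamma_2$.
\end{enumerate}
Consequently, a robust subclass of $\PWL$ is either contained in $\CONF$, and then is in \NL\ in data complexity, or it is \PT-hard in data complexity.
\end{theorem}

\paragraph{Closure.} Tags are never harmful, and tagging does not change which of the old positions are affected or invaded. So it preserves wardedness, piece-wise linearity and join graphs. No cycle of the predicate graph of $\Sigma\cup\Gamma$ uses TGDs of both sets. So the union of two such piece-wise linear sets is piece-wise linear, and each of its chains lies in one of them.

A plain supply is warded and piece-wise linear, hence confined. Each of its harmful variables has one body occurrence, so each of its affected positions is invaded by some variable. Therefore it makes no new position of $\Sigma$ affected, and $\WARD\cap\PWL$ is robust.

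Now let $\Gamma$ be any supply. Adding $\Sigma$ does not change the attacks or the unbounded variables of $\Gamma$. For $z$ and $z'$ as in the definition, the set $\inv_\Gamma(z)\cup\inv_\Sigma(z')$ is closed under propagation in $\Sigma\cup\Gamma$. So every variable of $\Sigma$ attacked by $z$ is already attacked by the unbounded variable $z'$. It follows that $\Sigma$ acquires no new unbounded variables and no new critical threads. This proves~(1).

\medskip
For (2), fix $\Sigma\in\PWL\setminus\CONF$, and let $Z\neq\emptyset$ be its set of unbounded variables. We use the tags to make $\Sigma^+$ test reachability in a graph of nulls.

A \emph{generator} is a set $\Delta$ of TGDs over new predicates. These include $E_1,E_2,E_3$, whose arguments are two $Z$-indexed tuples. We require that, for each existential variable of $\Delta$, all positions of $E_1,E_2,E_3$ that it invades have the same index in $Z$.

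We consider databases $D_0$ whose chase under $\Delta$ has the following form. The predicates $E_1,E_2,E_3$ are binary relations on a family of pairwise disjoint tuples of nulls, called \emph{nodes}. Moreover, $E_1=\{(\mathbf s,\mathbf s)\}$ and $E_3=\{(\mathbf t,\mathbf t)\}$ for some nodes $\mathbf s,\mathbf t$.

\paragraph{The Set of TGDs $\Gamma$.} A \emph{label} $\lambda$ for a predicate $R$ of $\Sigma$ consists of a \emph{kind} $\kappa\in\{1,2,3\}$ and a tuple $\bar u$ of the arity of $R$. The entries of $\bar u$ are taken from the variables $o$, $y_z$ and $y'_z$, where $z\in Z$. We allow $y_z$ and $y'_z$ only at positions in $\inv(z)$. Let $\Gamma$ consist of $\Delta$ and, for each label, the TGD
\[
E_\kappa(\bar y,\bar y'),\ \mathrm{Lab}_\lambda(o,l)\ \ra\ R(\bar u,l).
\]
Then $\Gamma$ is a supply for $\Sigma^+$.

\paragraph{The Database $D$.} A \emph{letter} consists of a recursive TGD $\sigma\in\Sigma$, a head atom $\eta$ of the level of $\sigma$, and a label for each side atom. A word in which each $\eta$ has the predicate of the next recursive atom is a route, and so it has threads. A thread \emph{enters} a side atom if it occurs at a position where the label has some $y_z$. It \emph{leaves} the atom if it occurs at a position where the label has some $y'_z$.

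Such a word is \emph{good} if it has side atoms $\gamma_1,\dots,\gamma_m$, with $m\ge2$ and of kinds $1,2,\dots,2,3$, such that for each $j<m$ some thread leaves $\gamma_j$ and enters $\gamma_{j+1}$. This property is expressible in monadic second-order logic. So a finite automaton $\mathcal A$, which depends only on $\Sigma$, accepts exactly the good words~\cite{Bu}.

We use the labels, the states of $\mathcal A$, and two further symbols $c$ and $\bot$ as distinct constants. The database $D$ extends $D_0$ by the following fixed facts.
\begin{itemize}
\item $\mathrm{Lab}_\lambda(c,\lambda)$ for each label $\lambda$.
\item $R(c,\dots,c,p_0)$ for each predicate $R$ of $\Sigma$, where $p_0$ is the initial state.
\item $\mathrm{Final}(p)$ for each accepting state $p$.
\item One $\mathrm{Ctl}_\sigma$-fact for each transition from $p$ to $p'$ on a letter with TGD $\sigma$ and head atom $\eta$. It tags the recursive atom with $p$, each side atom with its label, $\eta$ with $p'$, and all other head atoms with $\bot$.
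\end{itemize}

\paragraph{The Boolean CQ $q$.} By Lemma~\ref{lem:induced}, there is a predicate $R_0$ such that the chains whose last atom $\eta_n$ has predicate $R_0$ have arbitrarily long induced paths. The query is
\[
Q\ \leftarrow\ R_0(\bar x,l),\ \mathrm{Final}(l).
\]

\begin{lemma}\label{lem:walk}
The query $q$ follows from $D$ and $\Sigma^+\cup\Gamma$ iff there is an $E_2$-walk from $\mathbf s$ to $\mathbf t$.
\end{lemma}

\begin{proof}
Suppose that $q$ holds in the chase. An atom tagged with a state is either an initial fact, or is derived from another such atom according to a transition of $\mathcal A$. Tracing back the match of $q$ gives an accepted word, together with triggers that execute it. The word is good; let $\gamma_1,\dots,\gamma_m$ witness this.

An atom tagged with a label can only come from the TGD for that label. So the image of $\gamma_j$ comes from an edge $(\mathbf a_j,\mathbf b_j)$ of its kind. The value of a thread that leaves $\gamma_j$ and enters $\gamma_{j+1}$ lies in both $\mathbf b_j$ and $\mathbf a_{j+1}$. Since nodes are disjoint, $\mathbf b_j=\mathbf a_{j+1}$. As $\mathbf b_1=\mathbf s$ and $\mathbf a_m=\mathbf t$, we obtain the walk.

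Conversely, extend a given walk to a sequence $\mathbf n_0,\dots,\mathbf n_m$ by repeating $\mathbf s$ at its start and $\mathbf t$ at its end. Its edges have kinds $1,2,\dots,2,3$. At most $v$ threads of a chain meet $\rho_1$. So there is a chain ending in $R_0$ with an induced path $\theta_0,\dots,\theta_m$ none of whose threads meets $\rho_1$. Let $z_j\in Z$ attack $\theta_j$. Assign to $\theta_j$ the component of $\mathbf n_j$ with index $z_j$. Assign $c$ to every other thread that has no existential variable.

The path is induced. So for each side atom there is a $j\ge1$ such that the atom meets the path only within $\{\theta_{j-1},\theta_j\}$. Give it the label that has the kind of the $j$-th edge, with $y_{z_{j-1}}$ at the positions of $\theta_{j-1}$, with $y'_{z_j}$ at those of $\theta_j$, and with $o$ elsewhere. The resulting word is good, as witnessed by side atoms for the edges of the path. Fix an accepting run of $\mathcal A$ on it.

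Threads with an existential variable meet neither a side atom nor $\rho_1$. Hence $\Gamma$ derives each side atom under the assignment, tagged with its label, and $\rho_1$ is mapped to an initial fact. By the second property of chains, we can apply the tagged TGDs in order along the accepting run, giving each remaining thread the null created for its existential variable. The last application produces a match of $q$.
\end{proof}

It remains to give two generators.

\paragraph{Hardness for \PT.} We reduce from the monotone circuit value problem, which is \PT-complete under logspace reductions~\cite{Gol}. Simulating alternation by a walk through nulls is an idea known from lower bounds for path queries; see~\cite{BBMT}.

The database $D_0$ contains $\mathrm{Out}(a)$ for the output gate and $\mathrm{True}(a)$ for each true input. It contains $\mathrm{Or}(a,a')$ for each argument $a'$ of an or-gate $a$, and $\mathrm{And}(a,a',a'')$ for each and-gate $a$ with arguments $a',a''$. The generator is
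\begin{align*}
\mathrm{Out}(a)&\ra\exists\bar y\,\exists\bar y'\ W(\bar y,\bar y',a),\ E_1(\bar y,\bar y),\ E_3(\bar y',\bar y')\\
W(\bar y,\bar y',a),\mathrm{Or}(a,a')&\ra W(\bar y,\bar y',a')\\
W(\bar y,\bar y',a),\mathrm{And}(a,a',a'')&\ra\exists\bar u\ W(\bar y,\bar u,a'),\ W(\bar u,\bar y',a'')\\
W(\bar y,\bar y',a),\mathrm{True}(a)&\ra E_2(\bar y,\bar y').
\end{align*}
The resulting supply $\Gamma_1$ is plain. If $W(\mathbf n,\mathbf n',a)$ holds and the gate $a$ is true, induction on the circuit gives an $E_2$-walk from $\mathbf n$ to $\mathbf n'$. So a true output yields a walk from $\mathbf s$ to $\mathbf t$.

For the converse, call a pair of nodes \emph{true} if it occurs in a $W$-atom with a true gate. All $E_2$-edges are true. Take a shortest walk of true pairs from $\mathbf s$ to $\mathbf t$. Suppose that it has an inner node, and let $\mathbf u$ be the youngest one. It was born from some atoms $W(\mathbf n,\mathbf n',a)$ and $\mathrm{And}(a,a',a'')$.

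The only pairs that connect $\mathbf u$ with older nodes are $(\mathbf n,\mathbf u)$ and $(\mathbf u,\mathbf n')$, so the walk uses both. Their gates are reached from $a'$ and $a''$, respectively, through $\mathrm{Or}$-facts. Hence $a'$ and $a''$ are true, and so is $a$. Then $(\mathbf n,\mathbf n')$ is true, which shortens the walk. Therefore $(\mathbf s,\mathbf t)$ itself is true, and so is the output gate. Lemma~\ref{lem:walk} completes the reduction.

\paragraph{Undecidability.} It is undecidable whether a two-counter machine that starts with empty counters reaches its final state with empty counters~\cite{Min}. Let $D_0$ list the states and the instructions of the machine, with its initial and final state. The generator contains
\begin{align*}
\mathrm{State}(p)&\ra\exists y\ \mathrm{Zero}(y),\ \mathrm{Num}(y)\\
\mathrm{Num}(x)&\ra\exists y\ \mathrm{Succ}(x,y),\ \mathrm{Num}(y)\\
\mathrm{State}(p),\mathrm{Num}(x),\mathrm{Num}(y)&\ra\exists\bar u\ \mathrm{Cfg}(p,x,y,\bar u).
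\end{align*}
The first TGD has an empty frontier. So the Skolem chase builds one copy of the natural numbers, and one node for each configuration.

Non-recursive TGDs without existential variables define $E_1$ and $E_3$ as the loops at the initial and the final configuration. Further such TGDs, one for each type of instruction, define $E_2$ as the step relation. For example, incrementing the first counter is handled by
\[
\mathrm{Inc}_1(p,p'),\ \mathrm{Cfg}(p,x,y,\bar u),\ \mathrm{Succ}(x,x'),\ \mathrm{Cfg}(p',x',y,\bar u')\ \ra\ E_2(\bar u,\bar u').
\]
Decrements use $\mathrm{Succ}(x',x)$, and zero tests use $\mathrm{Zero}(x)$. The only recursive TGD of the resulting supply $\Gamma_2$ has no side atoms, so $\Gamma_2\in\CONF$. Lemma~\ref{lem:walk} gives undecidability, and Theorem~\ref{thm:opt} is proved. \qed

\section{Future Work}\label{sec:future}

Three questions remain open.
\begin{enumerate}
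\item The combined complexity of $\qans(\CONF)$ is at least \textsc{NExpTime}-hard. The constants in Section~\ref{sec:conf} grow very quickly, and our proof gives no elementary upper bound.
\item Theorem~\ref{thm:opt} concerns data complexity. We do not claim that tetheredness is a weakest condition for the \PS\ bound.
\item We have shown that both conditions are decidable, but have not determined the exact complexity of recognizing them.
\end{enumerate}

\begin{thebibliography}{99}
\small
\bibitem{ABO} J. Arpasi, B. Bednarczyk, M. Ortiz. A Horn extension of DL-Lite with NL data complexity. DL 2026. arXiv:2605.13367.
\bibitem{BBMT} J.-F. Baget, M. Bienvenu, M.-L. Mugnier, M. Thomazo. Answering path queries under linear and guarded existential rules. arXiv:2607.22636, 2026.
\bibitem{BBFS} T. Baldazzi, L. Bellomarini, M. Favorito, E. Sallinger. On the relationship between shy and warded Datalog+/--. KR 2022.
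\bibitem{BV} C. Beeri, M. Y. Vardi. The implication problem for data dependencies. ICALP 1981.
\bibitem{BSG} L. Bellomarini, E. Sallinger, G. Gottlob. The Vadalog system: Datalog-based reasoning for knowledge graphs. PVLDB 11(9), 2018.
\bibitem{BGPS} G. Berger, G. Gottlob, A. Pieris, E. Sallinger. The space-efficient core of Vadalog. PODS 2019; ACM Trans. Database Syst. 47(1), 2022. arXiv:1809.05951.
\bibitem{Bu} J. R. B\"uchi. Weak second-order arithmetic and finite automata. Z. Math. Logik Grundlagen Math. 6, 1960.
\bibitem{CGP} A. Cal\`i, G. Gottlob, A. Pieris. Towards more expressive ontology languages: The query answering problem. Artif. Intell. 193, 2012.
\bibitem{CGKV} S. Cosmadakis, H. Gaifman, P. Kanellakis, M. Y. Vardi. Decidable optimization problems for database logic programs. STOC 1988.
\bibitem{FKMP} R. Fagin, P. Kolaitis, R. Miller, L. Popa. Data exchange: Semantics and query answering. Theor. Comput. Sci. 336(1), 2005.
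\bibitem{Gol} L. M. Goldschlager. The monotone and planar circuit value problems are log space complete for P. SIGACT News 9(2), 1977.
\bibitem{GMM} G. Gottlob, M. Manna, C. Marte. Dyadic existential rules. Theory Pract. Log. Program., online 2023. arXiv:2307.12051.
\bibitem{GP} G. Gottlob, A. Pieris. Beyond SPARQL under OWL 2 QL entailment regime: Rules to the rescue. IJCAI 2015.
\bibitem{HK} P. Hanisch, M. Kr\"otzsch. Chase termination beyond polynomial time. PODS 2024. arXiv:2403.16712.
\bibitem{HR} C. Hilaire, J.-F. Raymond. Long induced paths in minor-closed graph classes and beyond. Electron. J. Combin. 30(1), 2023.
\bibitem{KLMT} M. K\"onig, M. Lecl\`ere, M.-L. Mugnier, M. Thomazo. Sound, complete and minimal UCQ-rewriting for existential rules. Semantic Web 6(5), 2015.
\bibitem{KR} M. Kr\"otzsch, S. Rudolph. Extending decidable existential rules by joining acyclicity and guardedness. IJCAI 2011.
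\bibitem{LMTV} N. Leone, M. Manna, G. Terracina, P. Veltri. Fast query answering over existential rules. ACM Trans. Comput. Log. 20(2), 2019.
\bibitem{LMPS} T. Lukasiewicz, M. V. Martinez, A. Pieris, G. I. Simari. From classical to consistent query answering under existential rules. AAAI 2015.
\bibitem{Mar} B. Marnette. Generalized schema-mappings: From termination to tractability. PODS 2009.
\bibitem{Min} M. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{NO} J. Ne\v{s}et\v{r}il, P. Ossona de Mendez. \emph{Sparsity: Graphs, Structures, and Algorithms}. Springer, 2012.
\end{thebibliography}

\end{document}
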